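\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\SELF}{\mathsf{SELF}}
\newcommand{\OTHER}{\mathsf{OTHER}}
\newcommand{\SAMPLE}{\mathsf{SAMPLE}}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\Run}{\mathrm{Run}}

\title{Subadditive Auctions with Interdependent Valuations:\\ For Single-Dimensional Signals, SOS Is Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider combinatorial auctions in which each agent holds a private single-dimensional signal, and her value for each bundle is a publicly known, monotone function of all the signals. Eden, Feldman, Fiat, Goldner and Karlin obtained a truthful constant approximation to welfare for valuations that are \emph{submodular over signals} (SOS) and also \emph{separable}. Without separability their ratio is $k+3$, where $k$ is the number of possible signals. They asked whether separability is needed for a constant, even for single-dimensional signals and unit-demand agents.

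We show that, with single-dimensional signals, it is not needed for any complement-free valuations. If valuations are SOS, and monotone and subadditive over items, then a prior-free, universally ex-post IC-IR mechanism obtains a constant fraction of the optimal welfare in expectation. The constant does not depend on the number of agents, items or signals, and no single-crossing condition is assumed. The constant is very large, and we make no claim of computational efficiency.
\end{abstract}

\section{Introduction}

When values are private, truthfulness costs no welfare: the VCG mechanism is efficient in every combinatorial auction. But values are often not private. A carrier bidding for spectrum licenses would revise its estimate of every package on seeing a rival's demand forecast. The \emph{interdependent values} model of \citet{MW} captures such situations:
\begin{itemize}
\item Agent $i$ privately observes one number, her \emph{signal} $s_i$.
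\item Her value for a bundle $T$ is a publicly known function $v_i(T;\bs)$ of the whole profile $\bs=(s_1,\dots,s_n)$.
\end{itemize}
The usual incentive requirement is \emph{ex-post incentive compatibility} (IC): whatever the signals are, telling the truth is optimal when the others do so.

\subsection{Maximizing Social Welfare}

Exact efficiency requires a single-crossing condition even for one item \citep{DM}, and is generically unattainable with multi-dimensional signals \citep{JM}. \citet{EFFGK} showed that approximation is possible when valuations are \emph{submodular over signals} (SOS), meaning that a signal matters less when the other signals are higher. Their mechanism serves a random half of the agents and uses the signals of the other half to estimate values.

For combinatorial auctions this gives a $4$-approximation, provided that valuations are also \emph{separable}: each value must be a function of the agent's own signal plus a function of the other signals. The second term can then be cancelled by a payment, which leaves a problem with private values. Separability excludes basic SOS functions such as $\max_j s_j$ and $\sqrt{\sum_j s_j}$. Without it, and with $k$ possible signals per agent, their ratios are $k+3$ for SOS and $2\log_2k+4$ for the smaller class of strong-SOS valuations. Neither bound says anything about real-valued signals.

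\subsection{The Research Problem}

The first open problem of \citet{EFFGK} asks whether separability is necessary for a constant approximation. They point out that the answer is unknown even for single-dimensional signals and for unit-demand agents. The following example shows the difficulty.

\begin{example}
Agent $1$ wants one of two items. Item $a$ is worth $\max\{s_1,s_2\}$ to her, and item $b$ is worth $s_1/10$. While $s_1\le s_2$, raising $s_1$ adds value to $b$ and none to $a$. So no prices make her take $b$ at one signal in this range and $a$ at a higher one.
\end{example}

The points at which agent $1$ can be moved from $b$ to $a$ thus depend on $s_2$. Yet the mechanism must decide what to offer agent $2$ without using $s_2$, and the two agents must not end up with the same item.

\subsection{Results and Techniques}

We resolve the problem for single-dimensional signals and all subadditive valuations. This class contains the unit-demand, submodular and XOS valuations.

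\medskip
\noindent{\bf Theorem \ref{thm:main}} (see Section \ref{sec:main}): There is an absolute constant $C$ such that every combinatorial auction with single-dimensional signals and monotone, subadditive, SOS valuations has a prior-free, universally ex-post IC and individually rational (IR) mechanism that gives a $C$-approximation to the optimal social welfare.
\medskip

We prove the theorem for finite signal spaces of any size. It extends to real-valued signals by compactness (Remark \ref{rem:real}). For unit-demand agents it suffices that the value of each single item is SOS (Remark \ref{rem:unit}). Table \ref{tab} compares the theorem with earlier guarantees.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Over items & Over signals & Ratio & Source\\ \hline
Arbitrary & Separable SOS & $4$ & \citet{EFFGK}\\
Arbitrary & Strong-SOS & $2\log_2k+4$ & \citet{EFFGK}\\
Arbitrary & SOS & $k+3$ & \citet{EFFGK}\\
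Monotone subadditive & SOS & $O(1)$ & Theorem \ref{thm:main}\\ \hline
\end{tabular}
\caption{Universally ex-post IC-IR guarantees with single-dimensional signals taking $k$ values.}
\label{tab}
\end{table}

\subsubsection{Intuition for the result}

As in \citet{EFFGK}, random sampling covers the part of the welfare that is due to other agents' signals. For the rest we use the order on signals. We reserve a bundle for an agent when her signal passes a threshold, and we price it so that lower signals do not want it. The danger is waste, since an agent just above the threshold has little surplus and may prefer another offer. There are two regimes.

In a \emph{thin} market, a small random sample of the agents generates little welfare. We show that thresholds can then be lowered by a constant factor in value while reservations grow by only a constant factor. The intended buyers are left with a large surplus. To divide items among overlapping reservations, we prove a contention resolution lemma for subadditive valuations under \emph{arbitrarily correlated} signals (Section \ref{sec:key}). The minimax theorem then removes the prior (Section \ref{sec:thin}).

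In a \emph{thick} market, lowering a threshold slightly may admit any number of new agents. However, we can now afford to serve only a tiny random set of agents, and under SOS the signals of such a set matter little. Different items need different sampling rates, so we sell in stages (Section \ref{sec:thick}).

The main obstacle in a thick market is that SOS bounds the effect of ignoring signals on a \emph{fixed} bundle, whereas the mechanism chooses bundles after deciding whose signals to ignore. We therefore let the final sale use all the signals. Each buyer's offers come from a simulated sale in which her own signal is set to zero. She gives up the items of any other buyer whose removal would change that simulation. This rule always yields a feasible allocation, and it removes few items.

\subsubsection{Additional remarks}

The theorem determines what is achievable in principle. The constant from our proof is astronomically large, and one component of the mechanism comes from a linear program of exponential size. We do not treat valuations with complements or multi-dimensional signals.

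\subsection{More on Related Work}

For one item, the factor $4$ was improved by \citet{AT} for binary signals and by \citet{LSZ} in general. \citet{F26} showed that $3$ is the tight factor for universally truthful mechanisms, so $C\ge3$ in our theorem. \citet{LMX} study the complexity of finding optimal mechanisms. For several items, \citet{FMMR} give constant-competitive online algorithms for XOS agents without incentive constraints, and a truthful mechanism for unit-demand agents with separable valuations. We know of no earlier constant for non-separable SOS valuations, even for unit-demand agents.

Several of our tools have precedents. Evaluating the others with one agent's signal set to zero, and using random thresholds so that few agents are pivotal, are ideas from work on private valuation functions \citep{EGZ,EFGMM}. Sharing items by comparing an agent with an independent copy of her competition follows \citet{Feige}, \citet{FFGL} and \citet{CC}. \citet{CD} use random scores to prove a single-sample prophet inequality for independent subadditive buyers. Our treatment of correlation combines a standard decoupling step \citep{dG} with the usual proof of the Carleson embedding inequality. Running a greedy procedure on a sample and deferring the sampling decisions is a technique of \citet{KP} and \citet{DKLRS}.

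\section{Model and Definitions}

\subsection{Valuations}

There are $n$ agents and a finite set $M$ of items. Agent $i$ has a private signal $s_i\in\{0,\dots,k-1\}$. Her value $v_i(T;\bs)\ge0$ is weakly increasing in the bundle $T$ and in each signal, and $v_i(\emptyset;\bs)=0$. The functions $v_i$ are known to the mechanism.

\begin{definition}[Subadditive valuations]
$v_i$ is \emph{subadditive} if $v_i(S\cup T;\bs)\le v_i(S;\bs)+v_i(T;\bs)$ for all $S$, $T$ and $\bs$.
\end{definition}

\begin{definition}[SOS valuations]
$v_i$ is \emph{SOS} if, for every bundle $T$, agent $i'$ and signals $t'\le t$ of $i'$, the difference $v_i(T;(t,\bs_{-i'}))-v_i(T;(t',\bs_{-i'}))$ is weakly decreasing in $\bs_{-i'}$.
\end{definition}

All valuations below are subadditive and SOS. Given a profile $\bs$ and a set $H$ of agents, let $v_i^H(T;t)$ be the value of $T$ to $i$ when her own signal is $t$, the other agents in $H$ have signal $0$, and everyone else has their signal in $\bs$. We say that $H$ is \emph{hidden}. We abbreviate
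\[
v_i(T;t)=v_i^\emptyset(T;t),\qquad v_i(T)=v_i(T;s_i),\qquad w_i(T;t)=v_i^{[n]}(T;t),\qquad u_i(T)=v_i(T;0).
\]
We call $w_i(\cdot\,;s_i)$ the \emph{private valuation} of $i$. Note that $u_i$ does not depend on $s_i$.

\subsection{Mechanisms}

A deterministic mechanism maps reported signals to disjoint bundles and payments. Utility is value minus payment. The mechanism is \emph{ex-post IC-IR} if, at every profile, when the others report truthfully, a truthful report maximizes an agent's utility and makes it nonnegative. A \emph{universally ex-post IC-IR} mechanism is a distribution over such mechanisms. It gives a \emph{$C$-approximation} if at every profile its expected welfare is at least $\OPT/C$, where $\OPT$ is the optimal welfare at that profile.

Our new mechanisms are described by \emph{menus}. The menu of agent $i$ is a finite list of offers, each a bundle with a nonnegative price, that does not depend on her report. She \emph{buys} the offer of highest utility at the reported profile if that utility is positive, and otherwise gets nothing. This rule is ex-post IC-IR. It is a valid mechanism if the bundles bought are disjoint at every profile. All ties in the paper are broken by fixed orders.

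\subsection{Useful facts about SOS and subadditive valuations}

\begin{lemma}\label{lem:sos}
Fix an agent $i$, a bundle $T$ and a signal $t$.
\begin{enumerate}
\item[(a)] If $t'\le t$, then $v_i^H(T;t)-v_i^H(T;t')\ge v_i(T;t)-v_i(T;t')$ for every $H$. In particular, $v_i(T;t)\le w_i(T;t)+u_i(T)$.
\item[(b)] There are \emph{influence weights} $\omega_{i'}\ge0$, for $i'\ne i$, with sum at most $v_i(T;t)$, such that
\[
v_i(T;t)-v_i^H(T;t)\le\sum_{i'\in H\setminus\{i\}}\omega_{i'}\qquad\text{for every }H.
\]
Hence, if a random $H$ contains each $i'\ne i$ with probability at most $\eta$, the expectation of the left side is at most $\eta\,v_i(T;t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is the SOS condition for coordinate $i$; its last claim is the case $t'=0$, $H=[n]$. For (b), raise the other agents' signals from $0$ to their values in $\bs$, in index order, and let $\omega_{i'}$ be the gain at step $i'$. If only the signals in $H$ start at $0$, each of their gains is at most $\omega_{i'}$, by SOS.
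\end{proof}

For item prices $p$, write $p(T)=\sum_{j\in T}p_j$. A bundle $T$ is \emph{$p$-supported} by a valuation $f$ if $f(Y)\ge p(Y)$ for all $Y\subseteq T$.

\begin{lemma}\label{lem:supp}
If $f$ is subadditive and $T$ maximizes $f(T)-p(T)$ among the subsets of some set, then $T$ is $p$-supported by $f$.
\end{lemma}
\begin{proof}
For $Y\subseteq T$, optimality and subadditivity give $p(Y)\le f(T)-f(T\setminus Y)\le f(Y)$.
\end{proof}

The \emph{configuration LP} for valuations $f_i$ puts nonnegative weights on pairs $(i,T)$, with total weight at most $1$ for each agent and each item, and maximizes the weighted sum of the values $f_i(T)$. Its dual minimizes $p(M)+\sum_iU_i$ over $p,U\ge0$ subject to $f_i(T)\le p(T)+U_i$. We use the following result.

\begin{theorem}[\citet{Feige}]\label{thm:feige}
For monotone subadditive valuations, the value of the configuration LP is at most twice the optimal welfare.
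\end{theorem}

For the analysis, fix an optimal dual solution $(\pi^*,U^*)$ for the true valuations at $\bs$. Then
\begin{equation}\label{eq:dual}
v_i(T)\le\pi^*(T)+U_i^*\quad\text{for all }i,T,\qquad\text{and}\qquad\pi^*(M)+\sum_iU_i^*\le2\,\OPT.
\end{equation}

\subsection{Decomposing the welfare}

Let $\SELF$ be the optimal welfare for the private valuations, and $\OTHER$ the optimal welfare for the valuations $u_i$. Both are at most $\OPT$, and Lemma \ref{lem:sos}(a) gives
\begin{equation}\label{eq:decomp}
\OPT\le\SELF+\OTHER.
\end{equation}
A \emph{$q$-sample} contains each agent independently with probability $q$. Let $\SAMPLE_q$ be the expected optimal welfare of a $q$-sample under the private valuations.

The \texttt{Random Sampling} mechanism of \citet{EFFGK} draws a $\frac12$-sample $B$, allocates optimally among $B$ for the valuations $v_i^B(\cdot\,;0)$, and charges nothing.

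\begin{lemma}[\citet{EFFGK}]\label{lem:other}
\texttt{Random Sampling} is universally ex-post IC-IR, and its expected welfare is at least $\OTHER/4$.
\end{lemma}
\begin{proof}
The reports of $B$ are ignored, and only $B$ is served. Fix an allocation $(T_i)$ attaining $\OTHER$. Agent $i$ is in $B$ with probability $\frac12$, and given this, $\E[v_i^B(T_i;0)]\ge u_i(T_i)/2$ by Lemma \ref{lem:sos}(b).
\end{proof}

\section{The Key Lemma}\label{sec:key}

Fix any distribution $\mathcal D$ over signal profiles. Draw $\bs\sim\mathcal D$ and an independent $\frac12$-sample $A$. Let $(O_1,\dots,O_n)$ be the allocation attaining $\SELF$ at $\bs$. The \emph{history} $I_i$ of agent $i$ consists of the set $A\cap\{1,\dots,i-1\}$ and the signals of its members.

An \emph{option} of agent $i$ is a tuple $o=(i,I,t_o,S_o)$ such that $\nu_o=w_i(S_o;t_o)$ is positive and the event
\[
\Omega_o=\{I_i=I,\ s_i=t_o,\ O_i=S_o\}
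\]
has positive probability $\mu_o$. Thus $\sum_o\mu_o\nu_o=\E[\SELF]$. Let $\tau_o\le t_o$ be the least signal with $w_i(S_o;\tau_o)>\nu_o/4$, and put
\[
E'_o=\{I_i=I,\ s_i\ge t_o\},\qquad E_o=\{I_i=I,\ s_i\ge\tau_o\},\qquad
\Gamma(o,o')=\frac{\mu_{o'}\Pr[E_{o'}\mid E_o]}{\Pr[E_{o'}]}.
\]
Note that $\Omega_o\subseteq E'_o\subseteq E_o$.

\begin{lemma}\label{lem:key}
Let $\mathcal O$ be a set of options, and let $\mathcal K\subseteq\mathcal O$ be a random set, whose members we call \emph{claims}. Suppose that each $o\in\mathcal O$ has an event $F_o$ of positive probability such that
\[
\Pr[o'\in\mathcal K\mid F_o]\le\Gamma(o,o')/64\qquad\text{for all $o'\in\mathcal O$ of other agents.}
\]
Then there are random \emph{scores} $b_{oj}$, for $o\in\mathcal O$ and $j\in S_o$, independent of all other randomness, with the following property. Let $X_o$ be the set of items $j\in S_o$ such that $b_{oj}>b_{o'j}$ for every claim $o'$ of another agent with $j\in S_{o'}$. Then, for every monotone subadditive $f$,
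\[
\Pr\big[f(X_o)\ge f(S_o)/2\ \big|\ F_o\big]\ge1/2.
\]
\end{lemma}

\begin{proof}
Fix an item $j$ and consider only options whose bundles contain $j$. We first show that this submatrix of $\Gamma$ has spectral radius at most $32$. For a vector $\phi\ge0$, let $\|\phi\|^2=\sum_o\mu_o\phi_o^2$ and
\[
Z_i=\sum_{o\text{ of agent }i}\frac{\phi_o\mu_o}{\Pr[E_o]}\mathbf 1_{E_o},\qquad Z=\sum_iZ_i,\qquad Z_A=\sum_{i\in A}Z_i.
\]
Then $\E[Z^2]=\sum_{o,o'}\mu_o\phi_o\Gamma(o,o')\phi_{o'}$. Since $\phi$ may be a Perron eigenvector, it suffices to prove $\E[Z^2]\le32\|\phi\|^2$.

We have $2Z_A-Z=\sum_i\pm Z_i$, where the $i$th sign is uniform and independent of $\bs$ and of the earlier signs. These determine $Z_i$, so the terms are orthogonal, and
\[
\E[(2Z_A-Z)^2]=\E\sum_iZ_i^2=2\,\E\sum_{i\in A}Z_i^2\le2\,\E[Z_A^2].
\]
Hence $\|Z\|_2\le4\|Z_A\|_2$.

For an option $o$ of agent $i$, let $\hat E_o=E_o\cap\{i\in A\}$. Any two of these events are nested or disjoint. For the same agent this holds because signals are ordered. For different agents it holds because the later agent's history determines whether the earlier agent's event occurs. The events are therefore atoms of a filtration. By Doob's inequality, $Z^*=\max_o\mathbf 1_{\hat E_o}\E[Z_A\mid\hat E_o]$ satisfies $\|Z^*\|_2\le2\|Z_A\|_2$.

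The events $\Omega_o\cap\{i\in A\}\subseteq\hat E_o$ have probability $\mu_o/2$. They are disjoint, because $j$ is allocated at most once. So $\sum_o\frac{\mu_o}2\E[Z_A\mid\hat E_o]^2\le\|Z^*\|_2^2$, and Cauchy--Schwarz gives
\[
\E[Z_A^2]=\sum_o\frac{\mu_o}2\,\phi_o\,\E[Z_A\mid\hat E_o]\le\frac{\|\phi\|}{\sqrt2}\cdot2\|Z_A\|_2.
\]
Thus $\|Z_A\|_2\le\sqrt2\,\|\phi\|$ and $\E[Z^2]\le32\|\phi\|^2$.

We now construct the scores. Independently for each $o\in\mathcal O$, grow a random tree whose nodes are labelled by options, with root $o$. The children of a node labelled $o'$ are the claims of agents other than the owner of $o'$, in a fresh copy of $\mathcal K$ drawn conditional on $F_{o'}$. Let $b_{oj}$ be the largest number of nodes on a path from the root all of whose bundles contain $j$. Such paths form a multi-type branching process whose mean matrix has spectral radius at most $\frac12$. So $b_{oj}$ is finite almost surely.

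For $j\in S_o$, let $\xi_j$ be the largest score on $j$ among the actual claims of other agents, or $0$ if there is none. Let $\xi'_j=b_{oj}-1$. Given $F_o$, the vectors $\xi$ and $\xi'$ are independent and identically distributed. Therefore $X_o=\{j:\xi'_j\ge\xi_j\}$ has the same distribution as $\{j:\xi_j\ge\xi'_j\}$. These two sets cover $S_o$, so one of them has value at least $f(S_o)/2$.
\end{proof}

\section{Thin Markets}\label{sec:thin}

Fix $q\in(0,1)$ and let $\kappa=1/128$. Call an option \emph{sharp} if $\Pr[E'_o]\ge q\Pr[E_o]$, and \emph{crowded} otherwise. The following mechanism uses the prior $\mathcal D$.

\medskip
\noindent Mechanism \texttt{Random Scores}:
\begin{itemize}
\item Draw $A$. Make each sharp option $o$ \emph{live}, independently, with probability $\kappa q\mu_o/\Pr[E_o]$.
\item A live option $o$ of agent $i$ is a claim if $i\notin A$ and the reports satisfy $E_o$.
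\item Draw the scores of Lemma \ref{lem:key} for the sharp options, with $F_o=E'_o\cap\{i\notin A\}$.
\item For each $i\notin A$ and each live option $o$ of $i$ whose history is $I_i$, offer her the bundle $X_o$ at price $\nu_o/4+u_i(X_o)$.
\end{itemize}
Lemma \ref{lem:key} applies: $F_o\subseteq E_o$ and $\Pr[F_o]\ge\frac q2\Pr[E_o]$, so $\Pr[o'\in\mathcal K\mid F_o]\le2\kappa\,\Gamma(o,o')$.

\begin{theorem}\label{thm:thin}
For every $q\in(0,1)$, every auction with single-dimensional signals and subadditive SOS valuations has a universally ex-post IC-IR mechanism whose expected welfare at every profile is at least
\[
q^2\big(2^{-12}\,\SELF-\SAMPLE_q\big)-\OTHER.
\]
\end{theorem}

\begin{proof}
There are finitely many profiles and finitely many deterministic allocation rules. By the minimax theorem, it suffices to meet the bound in expectation over $\bs\sim\mathcal D$, for each $\mathcal D$, with a mechanism that may depend on $\mathcal D$. We show that \texttt{Random Scores} does so.

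\emph{Ex-post IC-IR.} An agent's claims depend on the reports only through her own signal and those of $A$. So the menu of $i\notin A$ does not depend on $s_i$. If she buys $X_o$, then $w_i(S_o;s_i)>\nu_o/4$ by Lemma \ref{lem:sos}(a), so $o$ is a claim. The sets $X_o$ of claims of different agents are disjoint.

\emph{Sharp options give welfare.} Call a live option $o$ of $i$ \emph{leading} if $F_o$ occurs and no other live option $o'$ with the same agent and history has $t_o\le t_{o'}\le s_i$. An agent has at most one leading option, and it is a claim. Given that $o$ is live and $F_o$ occurs, it fails to lead with probability at most
\[
\sum_{o':\,t_{o'}\ge t_o}\frac{\kappa q\mu_{o'}}{\Pr[E_{o'}]}\cdot\frac{\Pr[E'_{o'}]}{\Pr[E'_o]}\le\kappa,
\]
since these $\Omega_{o'}$ are disjoint subsets of $E'_o$. The set $X_o$ does not depend on which options of $i$ are live. By Lemma \ref{lem:key}, with conditional probability at least $\frac12-\kappa\ge\frac14$, the option leads and $w_i(X_o;t_o)\ge\nu_o/2$. The agent's utility is then at least $\nu_o/4-u_i(X_o)$.

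The terms $u_i(X_o)$ of leading options sum to at most $\OTHER$. Also, $\Pr[o\text{ is live and }F_o]\ge\kappa q^2\mu_o/2$. Welfare is at least total utility, so its expectation is at least
\begin{equation}\label{eq:sharp}
2^{-12}q^2\sum_{o\text{ sharp}}\mu_o\nu_o-\E[\OTHER].
\end{equation}

\emph{Crowded options are covered by a sample.} We construct an allocation to an independent $q$-sample $G$, ignoring incentives. Make each crowded option live, independently, with probability $\kappa\mu_o/(q\Pr[E_o])\le\kappa$. It is a claim if it is live, its owner is in $G$, and $E_o$ occurs; this has probability $\kappa\mu_o$. Lemma \ref{lem:key} applies with $F_o=E_o$.

Given that $o$ is a claim, the probability that its owner has another claim $o'$ with $\tau_{o'}\ge\tau_o$ is at most $\kappa\sum_{o'}\mu_{o'}/(q\Pr[E_o])$. The sum is over crowded options with the same agent and history and with $\tau_{o'}\ge\tau_o$. Their events $\Omega_{o'}$ are disjoint and lie in the largest of the nested events $E'_{o'}$, which has probability below $q\Pr[E_{o'}]\le q\Pr[E_o]$. So the probability is at most $\kappa$.

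Give $X_o$ to the owner of claim $o$ if she has no such other claim. With conditional probability at least $\frac14$ she receives it and $w_i(X_o;s_i)\ge w_i(X_o;\tau_o)\ge\nu_o/8$. Hence
\[
\E[\SAMPLE_q]\ge2^{-12}\sum_{o\text{ crowded}}\mu_o\nu_o.
\]
Together with \eqref{eq:sharp} and $\sum_o\mu_o\nu_o=\E[\SELF]$, this proves the bound.
\end{proof}

\section{Thick Markets}\label{sec:thick}

In this section there is no prior, and expectations are over the mechanism's coins.

\begin{theorem}\label{thm:thick}
For every $\delta>0$ there is $q\in(0,1)$, depending only on $\delta$, such that every auction with single-dimensional signals and subadditive SOS valuations has a universally ex-post IC-IR mechanism whose expected welfare at every profile is at least
\[
\SAMPLE_q/4-2\,\OTHER-\delta\,\OPT.
\]
\end{theorem}

\subsection{The \texttt{Staged Sale} mechanism}

Fix a large integer $x_0$. The notation $O(\cdot)$ hides absolute constants, independent of $x_0$. Inequalities between parameters are asserted for $x_0$ sufficiently large.

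There are \emph{stages} $x=x_0,x_0+1,\dots$, with parameters
\[
\lambda_x=\tfrac12+\tfrac1x,\qquad a_x=2^{-x^9},\qquad\gamma_x=x^{-6},\qquad\eps_x=2^{-10x^8},\qquad\beta_x=x^2\cdot(x-1)^6\cdot100x^8\cdot a_{x-1}.
\]
Each stage hands the items that are still in heavy demand to the next stage, which has fewer buyers. Every stage but the first then tries to sell the rest. Stage $x$ has $x^6$ \emph{passes}, and the passes of all stages are numbered consecutively $r=1,2,\dots$. Let $h_0=1$, and let $h_r=\gamma_x^2h_{r-1}$ for a pass $r$ of stage $x$. For such a pass, $h_r\ge x^{-12x^7}\ge2^{-x^8}$. Finally, let $q=e^{-x_0}x_0^{-2}a_{x_0}$.

\paragraph{Step 1: Roles.}
Draw $y$ so that $\ln(y/q)$ is uniform on $[0,x_0]$. Give each agent an independent uniform \emph{label} in $(0,1]$. Let $H_r$ be the set of agents with label at most $h_r$, and call $(h_{r+1},h_r]$ \emph{band} $r$. Each set below consists of the agents whose labels lie in an interval, and the intervals are disjoint.
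\begin{itemize}
\item In band $0$: a set $G_0$ (length $y$) and a set $A_0$ (length $\frac14$).
\item In band $r$, for each pass $r$ of stage $x$: a set $A_r$ (length $a_x$).
\item In the last band of each stage $x>x_0$: the \emph{candidates} $C^0$ of that stage (length $18^{\ell}\eps_x^{-20}\beta_x$, where $\ell=\lceil\log_{3/2}\eps_x^{-9}\rceil$).
\end{itemize}
The last length is $2^{-(x-1)^9+O(x^8)}$, so the intervals fit. Thin the candidates of stage $x$ by independent coins,
\[
C^0\supseteq C^1\supseteq\dots\supseteq C^\ell\supseteq C^{\ell+1}\supseteq B,
\]
keeping an agent with probability $1/18$ in each of the first $\ell$ steps and $\eps_x^{10}$ in each of the last two. The agents in $B$ are the \emph{buyers} of stage $x$. An agent is such a buyer with probability $\beta_x$, and $\beta_x\le\eps_x^{10}$. Only buyers receive offers.

\paragraph{Step 2: Reference prices.}
Let $\pi$ be the item prices in an optimal dual solution of the configuration LP for the private valuations of $G_0$. Then $\pi(M)\le2\,\OPT$. We call $\pi(T)$ the \emph{weight} of $T$.

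\paragraph{Step 3: Passes.}
Pass $r$ acts on a set $R$ of remaining items, with a multiplier $\lambda$. It visits the agents $i\in H_r$ in index order and does the following.
\begin{itemize}
\item For each signal $t$, let $V_i^r(t)$ be the maximum of $v_i^{H_r}(T;t)$ over bundles $T\subseteq R$ that are $\lambda\pi$-supported by $v_i^{H_r}(\cdot\,;t)$. This is weakly increasing in $t$.
\item For each integer power $z$ of $2$ such that $z/2<V_i^r(t)\le z$ for some $t$, take the least such $t$. Its maximizing bundle is the \emph{rung} of $i$ of \emph{size} $z$.
\item Her \emph{own} rung is the one with $z/2<V_i^r(s_i)\le z$; she has none if $V_i^r(s_i)=0$. If $i\in A_r$, her own rung is \emph{withdrawn} from $R$.
\end{itemize}
First run a pass $0$ on $M$ with $\lambda=x_0$. Discard the withdrawn items, and let $R_{x_0}$ be the rest. Stage $x$ starts with $R=R_x$ and runs its passes one after another with $\lambda=\lambda_x$. Let $Q_r$ be the set withdrawn in pass $r$. The items withdrawn in stage $x$ form $R_{x+1}$, and the remaining items form $L_x$. Only finitely many sets $A_r$ are nonempty, so the sets $L_x$ with $x>x_0$ partition $R_{x_0+1}$.

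\medskip
Steps 4--6 are carried out separately for each stage $x>x_0$, and sell items of $L_x$. We drop the subscript $x$ from $\gamma$, $\eps$ and $\beta$.

\paragraph{Step 4: Slots.}
Each candidate is assigned a uniformly random pass of stage $x-1$ and a uniformly random residue modulo $100x^8$. Her rungs in that pass for which $\log_2z$ has that residue are her \emph{slots}. The sizes of her slots thus differ by factors of at least $\eps^{-10}$. Slot $c$ has a size $z_c$, a rung $T_c$, and a bundle $S_c$, initially $T_c\cap L_x$. It is an \emph{own slot} if it comes from her own rung.

A signal $t$ \emph{wakes} slot $c$ of agent $i$ if $V_i^r(t)>\gamma z_c$ for some pass $r$ of stage $x$. The slot is \emph{awake} if $s_i$ wakes it.

\paragraph{Step 5: Cleaning.}
This step removes light sets that are very valuable because of other agents' signals. For each slot $c$ of each candidate $i$, put $\psi(Y)=\pi(Y)/\eps+\eps^8z_c$.
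\begin{itemize}
\item In rounds $l=1,\dots,\ell$, remove from $S_c$ a family, of maximum cardinality, of disjoint subsets $Y$ satisfying $v_i^{C^l}(Y;0)\ge(9/8)^{l-1}\psi(Y)$.
\item If some $Y\subseteq S_c$ now satisfies $v_i^{C^{\ell+1}}(Y;0)\ge(9/8)^\ell\psi(Y)$, set $S_c=\emptyset$.
\end{itemize}

\paragraph{Step 6: Offers.}
Order the slots by decreasing size, breaking ties by agent index. Give each slot an independent $\zeta_c$, uniform on $[1,2]$. (These are drawn in advance for all pairs of an agent and a size.) For slot $c$ of agent $i$ and $X\subseteq S_c$, let $t_c(X)$ be the largest signal $t$ such that
\[
t=0,\qquad\text{or}\qquad t\text{ does not wake }c,\qquad\text{or}\qquad w_i(X;t)<\pi(X)/4.
\]
For a set $D$ of buyers, define
\[
P_c^D(X)=W+\zeta_c\gamma(z_c+W),\qquad\text{where }W=v_i^D(X;t_c(X)),
\]
and write $P_c=P_c^\emptyset$.

The simulated sale $\Run(D)$ starts with all items free and visits, in order, the awake slots of the buyers outside $D$. At slot $c$ of buyer $i$, let $X$ be the free part of $S_c$. The slot \emph{fires} if
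\begin{equation}\label{eq:fire}
v_i^D(X;s_i)\ge P_c^D(X)\qquad\text{or}\qquad4\zeta_c\,v_i^D(X;0)\ge\pi(X),
\end{equation}
and then the items of $X$ cease to be free. Two runs \emph{agree before} $c$ if the same slots preceding $c$ fire in both.

Buyer $i$ receives one offer for each of her slots $c$, awake or not:
\begin{itemize}
\item Let $X$ be the part of $S_c$ that is free at the position of $c$ in $\Run(\{i\})$. The price is $P_c(X)$.
\item The bundle is $X$ minus the bundles $S_{c'}$ of all slots $c'$ of buyers $i'\ne i$ such that $\Run(\{i\})$ and $\Run(\{i,i'\})$ do not agree before the earlier of $c$ and $c'$.
\end{itemize}

\subsection{Ex-post IC-IR}

\begin{lemma}\label{lem:ic}
\texttt{Staged Sale} is a universally ex-post IC-IR mechanism.
\end{lemma}
\begin{proof}
Fix all coins and a buyer $i$ of stage $x$. She is in neither $G_0$ nor any $A_r$. She is hidden in every pass up to the end of stage $x$, and throughout the cleaning of stage $x$. Hence $L_x$, the slots of the stage, their bundles and the functions $t_c$ do not depend on $s_i$. Neither does $\Run(D)$ when $i\in D$. So her menu does not depend on $s_i$.

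We record one observation. If $v_i(X)\ge P_c(X)$ for a slot $c$ of $i$, then $s_i>t_c(X)$. It follows from the definition of $t_c$ and Lemma \ref{lem:sos}(a) that
\begin{equation}\label{eq:robust}
c\text{ is awake},\qquad w_i(X;s_i)\ge\pi(X)/4,\qquad v_i^D(X;s_i)\ge P_c^D(X)\ \text{ for every }D.
\end{equation}
For the last claim, hiding $D$ weakly increases $v_i(X;s_i)-W$ and weakly decreases $W$.

Different stages sell different items. Suppose that buyers $i\ne i'$ of one stage both buy item $j$, through slots $c$ and $c'$, with $c$ earlier. Since $j$ was removed from neither offer, $\Run(\{i\})$, $\Run(\{i,i'\})$ and $\Run(\{i'\})$ all agree before $c$. So the free part $X$ of $S_c$ at $c$ is the same in all three, and $j\in X$. As $i$ buys, $v_i(X)\ge P_c(X)$. By \eqref{eq:robust}, $c$ fires in $\Run(\{i'\})$. Then $j$ is not offered to $i'$ through $c'$, a contradiction.
\end{proof}

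\subsection{Analysis of the passes}

We use three properties of a pass $r$ with multiplier $\lambda$.
\begin{enumerate}
\item[(P1)] A rung $T$ of size $z$ has $\lambda\pi(T)\le z$, and so $\pi(T)\le2z$. An own rung is $\lambda\pi$-supported by the true valuation and has true value above $z/2$.
\item[(P2)] If $Y$ remains after the pass, then $v_i^{H_r}(Y;t)\le\lambda\pi(Y)+V_i^r(t)$ for all $i\in H_r$ and all $t$.
\item[(P3)] The rungs withdrawn in one stage, or in pass $0$, are disjoint and have total size at most $2\,\OPT$. The same bound holds for the sum of $V_i^r(s_i)$ over these passes $r$ and $i\in A_r$.
\end{enumerate}
Here (P1) follows from the definitions and monotonicity, and (P2) from Lemma \ref{lem:supp}. For (P3), the withdrawn rungs belong to distinct agents, so they form an allocation.

We first show that enough weight reaches the selling stages.

\begin{lemma}\label{lem:prices}
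$\E[\pi(R_{x_0+1})]\ge\SAMPLE_q-O(1/x_0)\,\OPT$.
\end{lemma}
\begin{proof}
Let $\mathrm{LP}(G)$ be the LP value for the private valuations of $G$, and let $\Phi(y)$ be its expectation over a $y$-sample. Then $\Phi$ is a polynomial, weakly increasing on $[0,1]$, with $\SAMPLE_q\le\Phi(q)\le\Phi(1)\le2\,\OPT$. Deleting $U_i$ from an optimal dual solution leaves a feasible one for $G\setminus\{i\}$, so $U_i\le\mathrm{LP}(G)-\mathrm{LP}(G\setminus\{i\})$. Over a $y$-sample, the expected sum of these differences is $y\Phi'(y)$. Since $\E[y\Phi'(y)]\le2\,\OPT/x_0$, we get
\[
\E[\pi(M)]\ge\SAMPLE_q-2\,\OPT/x_0.
\]
Pass $0$ discards weight at most $2\,\OPT/x_0$, by (P1) and (P3). It remains to bound $\E[\pi(L_{x_0})]$.

Let $K=x_0^2$. Choose $K$ disjoint subintervals of length $y$ in the interval of $A_1$, and let $G_1,\dots,G_K$ be their agents. Let $\pi^g$ be the dual prices of $G_g$, so that $\pi^0=\pi$. The vectors $\pi^0,\dots,\pi^K$ are exchangeable. Fix an optimal primal solution for each group. By complementary slackness and Lemma \ref{lem:supp}, it uses only $\pi^g$-supported bundles and fully allocates every item with $\pi^g_j>0$.

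Assign each item to a group with the highest price for it, and restrict each group's solution to its items. This gives a feasible solution for the union of the groups, of value at least $\sum_j\max_g\pi^g_j$. So this sum is at most $2\,\OPT$.

Let $N_j$ be the number of $g\ge1$ with $\pi^g_j\ge\pi_j$. At most $x_0$ of the $K+1$ groups have a price for $j$ that is matched or exceeded by fewer than $x_0$ others. By exchangeability, the items with $N_j<x_0$ have expected weight at most $\frac{x_0}{K+1}\cdot2\,\OPT$.

Next let $L^g=\{j\in L_{x_0}:\pi^g_j\ge\pi_j\}$. If the solution of group $g\ge1$ uses $(i,T)$, then $T\cap L^g$ is $\pi$-supported by her private valuation, so $V_i^1(s_i)\ge\pi(T\cap L^g)$. Summing with the primal weights gives $\sum_{i\in G_g}V_i^1(s_i)\ge\pi(L^g)$. By (P3), $\sum_{j\in L_{x_0}}N_j\pi_j\le2\,\OPT$. So the items of $L_{x_0}$ with $N_j\ge x_0$ have weight at most $2\,\OPT/x_0$.
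\end{proof}

From now on fix a stage $x>x_0$. The symbol $\sum_{\mathrm{own}}$ denotes a sum over the own slots of its buyers; each buyer has at most one. Let $\mathsf Z$ be the total size of the buyers' awake slots.

\begin{lemma}\label{lem:cover}
\leavevmode
\begin{enumerate}
\item[(a)] $\E\sum_{\mathrm{own}}z_c\le2x^2\,\OPT$ and $\E\sum_{\mathrm{own}}\pi^*(T_c)\le2x^2\,\OPT$.
\item[(b)] The items of $R_x$ that lie in the rung of no buyer's own slot have expected weight at most $2x^{-2}\,\OPT$.
\item[(c)] $\E[\mathsf Z]\le\OPT/\eps$ and $\E\sum_{i\in B}V_i^0(s_i)\le8\beta\,\OPT$.
\end{enumerate}
\end{lemma}
\begin{proof}
Condition on $y$, on $G_0$, and on the sets $H_r,A_r$ of the passes before stage $x-1$. Expose stage $x-1$ pass by pass. In pass $r$, first reveal $H_r$. Then, for each agent $i$ in order, reveal whether each of two disjoint events occurs:
\[
\mathsf A_{ri}:\ i\in A_r;\qquad\qquad\mathsf B_{ri}:\ i\in B\text{ and her own rung of pass $r$ is one of her slots}.
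\]
Her own rung is determined before this step. If she has one, the conditional probability of $\mathsf B_{ri}$ is $x^2$ times that of $\mathsf A_{ri}$. Indeed, by the choice of $\beta$, the corresponding sets of outcomes of her label and coins have measures $x^2a_{x-1}$ and $a_{x-1}$. What has been revealed about her either excludes both sets or contains both.

The two expectations in (a) are therefore $x^2$ times those for the rungs withdrawn in stage $x-1$. Now (P3) and \eqref{eq:dual} give (a).

For (b), fix an item $j$. Consider the first step at which the own rung contains $j$ and one of the two events occurs. The probability that there is such a step and its event is $\mathsf A_{ri}$ is at most $x^{-2}$. This must happen if $j\in R_x$ and $j$ lies in no own slot's rung. Since $\pi$ is fixed by the conditioning, (b) follows.

For (c), the awake slots of $i$ have total size at most $\frac2\gamma\sum_rV_i^r(s_i)$, where $r$ ranges over stage $x$. The quantity $V_i^r(s_i)$ is determined by $G_0$, the earlier passes, $H_r$, and $A_r\cap\{1,\dots,i-1\}$. Given these, $i\in B$ is $\beta/a_x$ times as likely as $i\in A_r$. By (P3),
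\[
\E[\mathsf Z]\le\frac{4\beta}{\gamma a_x}\,\OPT\le400\,x^{22}\,2^{9x^8}\,\OPT\le\OPT/\eps.
\]
The same comparison for pass $0$, with ratio $4\beta$, gives the last claim.
\end{proof}

Waking is defined by valuations with hidden signals. The next lemma shows that a signal that does not wake an own slot also has little \emph{true} demand for it. This is the reason for using many passes.

\begin{lemma}\label{lem:deter}
For an own slot $c$ of buyer $i$, let $d_c\ge0$ be the least number such that
\[
v_i(Y;t)\le\lambda_x\pi(Y)+d_c
\]
for all $Y\subseteq T_c\cap L_x$ and all $t\le s_i$ that do not wake $c$. Then $\E\sum_{\mathrm{own}}d_c=O(x^{-4})\,\OPT$.
\end{lemma}
\begin{proof}
Fix a pass $r$ of stage $x$, and let $R$ be the set remaining before it. Condition on $y$, on $G_0$, on the sets $H_{r'},A_{r'}$ for $r'<r$, and on the label and coins of $i$. This determines $c$ and $R$. Every other agent is in $H_r$ with conditional probability at most $2\gamma^2$.

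For $t\le s_i$, let
\[
\phi(t)=\max_{Y\subseteq T_c\cap R}\big(v_i(Y;t)-\lambda_x\pi(Y)\big),
\]
and define $\tilde\phi(t)$ in the same way from $v_i^{H_r}$. Both are weakly increasing, and $0\le\tilde\phi\le\phi\le v_i(T_c)$. Put $\rho_r=\max_{t\le s_i}(\phi(t)-\tilde\phi(t))$.

Split the signals $t\le s_i$ into at most $1/\gamma+1$ intervals, on each of which $\phi$ varies by at most $\gamma v_i(T_c)$. If $t_0$ is the least signal in the interval of $t$, then $\phi(t)-\tilde\phi(t)\le\gamma v_i(T_c)+\phi(t_0)-\tilde\phi(t_0)$. Lemma \ref{lem:sos}(b), applied to the bundle attaining $\phi(t_0)$, gives $\E[\phi(t_0)-\tilde\phi(t_0)]\le2\gamma^2v_i(T_c)$. Summing over the intervals, the conditional expectation of $\rho_r$ is at most $5\gamma v_i(T_c)$.

If $t\le s_i$ does not wake $c$, then subadditivity and (P2) give $\tilde\phi(t)\le\gamma z_c+v_i(T_c\cap Q_r)$. By \eqref{eq:dual},
\[
d_c\le\gamma z_c+\pi^*(T_c\cap Q_r)+U_i^*+\rho_r.
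\]
Average this over the $1/\gamma$ passes of the stage, whose sets $Q_r$ are disjoint. With \eqref{eq:dual} and Lemma \ref{lem:cover}(a), we obtain
\[
\E\sum_{\mathrm{own}}d_c\le\E\sum_{\mathrm{own}}\big(\gamma z_c+6\gamma\pi^*(T_c)+2U_i^*\big)=O(\gamma x^2+\beta)\,\OPT.\qedhere
\]
\end{proof}

\subsection{Analysis of the cleaning}

Call slot $c$ of agent $i$ \emph{clean} if, after Step 5,
\begin{equation}\label{eq:clean}
u_i(Y)\le4\eps^{-4}\pi(Y)+4\eps^5z_c\qquad\text{for all }Y\subseteq S_c.
\end{equation}

\begin{lemma}\label{lem:clean}
\leavevmode
\begin{enumerate}
\item[(a)] The buyers' awake slots that are not clean have expected total size at most $2\eps^9\,\OPT$.
\item[(b)] The expected total weight removed from the buyers' own slots is $O(x^2\eps)\,\OPT$.
\end{enumerate}
\end{lemma}
\begin{proof}
Condition on $y$, the labels, the slots, and $i\in B$. The thinning coins of the other agents remain independent.

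(a) Since $(9/8)^3<3/2$, we have $(9/8)^\ell\le2\eps^{-3}$. Suppose that some $Y$ violates \eqref{eq:clean} after round $\ell$, and fix one. Then $u_i(Y)>2(9/8)^\ell\psi(Y)$. By Lemma \ref{lem:sos}(b) and Markov's inequality, $v_i^{C^{\ell+1}}(Y;0)\ge u_i(Y)/2$ with probability at least $1-2\eps^{10}$, and in that case the bundle is emptied. Now apply Lemma \ref{lem:cover}(c).

(b) If $U_i^*>\eps^8z_c/2$, the slot's entire weight is at most $4U_i^*/\eps^8$. Such own slots contribute $O(\beta\eps^{-8})\,\OPT=O(\eps^2)\,\OPT$ in expectation.

Otherwise, by \eqref{eq:dual}, every $Y$ with $u_i(Y)\ge\psi(Y)$ satisfies
\begin{equation}\label{eq:heavy}
\pi^*(Y)\ge\pi(Y)/\eps+\eps^8z_c/2.
\end{equation}
So the $\ell$ rounds remove weight at most $\eps\pi^*(T_c)$. Call $Y$ \emph{$l$-heavy} if $u_i(Y)\ge(9/8)^l\psi(Y)$, and let $n_l$ be the largest number of disjoint $l$-heavy subsets of $S_c$ after round $l$. By \eqref{eq:heavy}, $n_0\le2\pi^*(T_c)/(\eps^8z_c)$.

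Before round $l$, fix a largest family of disjoint $l$-heavy subsets; it has at least $n_l$ members. By Lemma \ref{lem:sos}(b) and Markov's inequality, each member keeps at least $8/9$ of its $u_i$-value when $C^l$ is hidden, with probability at least $\frac12$. It is then eligible for removal. So the expected number of sets removed in round $l$ is at least $\E[n_l]/2$. The removed sets are $(l-1)$-heavy, so their number is at most $n_{l-1}-n_l$. Hence $\E[n_l]\le\frac23\E[n_{l-1}]$, and $\E[n_\ell]\le\eps^9n_0$.

The final test empties the bundle only if $n_\ell\ge1$. The expected weight lost in this way is at most $2z_c\eps^9n_0\le4\eps\pi^*(T_c)$. Lemma \ref{lem:cover}(a) completes the proof.
\end{proof}

\subsection{Analysis of the sale}

We compare the purchases with the \emph{true run}, $\Run(\emptyset)$. From here on, ``fires'' refers to this run, and $X_c$ is the free part of $S_c$ at the position of $c$ in it.

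\begin{lemma}\label{lem:taken}
$\E\sum_{c\text{ fires}}\pi(X_c)\ge\E[\pi(L_x)]-O(x^{-2})\,\OPT$.
\end{lemma}
\begin{proof}
An item of $L_x$ that is free at the end either lies in the rung of no buyer's own slot, or was cleaned out of such a slot, or lies in $X_c$ for such a slot $c$ that does not fire. Lemmas \ref{lem:cover}(b) and \ref{lem:clean}(b) handle the first two cases. In the third case, let $i$ own $c$ and write $X=X_c$. We claim that
\begin{equation}\label{eq:nofire}
v_i(X)\le\lambda_x\pi(X)+2d_c+4\gamma z_c.
\end{equation}
If $c$ is not awake, this follows from the definition of $d_c$.

If $c$ is awake, both tests in \eqref{eq:fire} fail. In particular $u_i(X)<\pi(X)/4$. Let $t=t_c(X)$ and $W=v_i(X;t)$. If $t=0$ or $w_i(X;t)<\pi(X)/4$, then $W\le\pi(X)/2$ by Lemma \ref{lem:sos}(a). Otherwise $t$ does not wake $c$, so $t<s_i$. In either case $W\le\lambda_x\pi(X)+d_c\le z_c+d_c$. Now $v_i(X)<W+2\gamma(z_c+W)$ gives \eqref{eq:nofire}.

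By (P1), $v_i(X)\ge\lambda_{x-1}\pi(X)$. Since $\lambda_{x-1}-\lambda_x\ge x^{-2}$, we get $\pi(X)\le x^2(2d_c+4\gamma z_c)$. Sum over own slots, using Lemmas \ref{lem:cover}(a) and \ref{lem:deter}.
\end{proof}

It remains to show that slots that fire are usually bought. For an awake slot $c$ of buyer $i$, the two tests have margins
\[
\Delta_c^1=v_i(X_c)-P_c(X_c),\qquad\qquad\Delta_c^2=4\zeta_cu_i(X_c)-\pi(X_c).
\]
Let $\omega^1$ and $\omega^2$ be the influence weights of Lemma \ref{lem:sos}(b) for $X_c$ at the signals $t_c(X_c)$ and $0$. An agent $i'\ne i$, buyer or not, is \emph{critical} at $c$ if $|\Delta_c^1|<16\,\omega^1_{i'}$ or $|\Delta_c^2|<16\,\omega^2_{i'}$. A buyer's slot is \emph{spoiled} if one of her earlier slots fires, or if she is critical at some earlier slot. Let $J$ be the union of the bundles of the spoiled slots.

\begin{lemma}\label{lem:spoil}
If a buyer's slot $c$ is not spoiled, then its offer has price $P_c(X_c)$, and its bundle lies between $X_c\setminus J$ and $X_c$. Moreover, $\E[\pi(J)]=O(\eps^8)\,\OPT$.
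\end{lemma}
\begin{proof}
Let $D$ be a set of at most two buyers, neither of whom fires or is critical before some position. We claim that $\Run(D)$ agrees with the true run before that position. Use induction on the slots. Slots of $D$ fire in neither run. At any other awake slot, the free set is the same in both runs.
\begin{itemize}
\item If the first test passes in the true run, it passes in $\Run(D)$ by \eqref{eq:robust}. If it fails, hiding $D$ raises its margin by at most $2\sum_{i'\in D}\omega^1_{i'}\le|\Delta^1|/4$, so it still fails.
\item Hiding $D$ lowers the second margin by an amount between $0$ and $8\sum_{i'\in D}\omega^2_{i'}\le|\Delta^2|$. So the second test has the same outcome.
\end{itemize}
This proves the claim. Let $i$ own the unspoiled slot $c$. With $D=\{i\}$, the claim shows that the offer starts from $X_c$. With $D=\{i,i'\}$, it shows that no unspoiled slot of another buyer $i'$ has its bundle removed.

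We now bound $\pi(J)$. Condition on everything except the last thinning step and the numbers $\zeta_c$. Given also $B$ and the $\zeta$ of earlier slots, $X_c$ is fixed. The two margins are then uniform on intervals of lengths $\gamma(z_c+W)$ and $4u_i(X_c)$, where $W=v_i(X_c;t_c(X_c))$. The weights $\omega^1$ and $\omega^2$ sum to at most $W$ and $u_i(X_c)$. So the expected number of agents critical at $c$ is at most $32/\gamma+8$.

Suppose that $i'\in B$ is critical at $c$ and has not fired before $c$. Deleting $i'$ from $B$ does not change the true run up to $c$, so she remains critical there. This event therefore has probability at most $\frac{\eps^{10}}{1-\eps^{10}}$ times the probability that $i'$ is critical at $c$. When it occurs, her slots after $c$ have total weight at most $4z_c$.

Every other spoiled slot follows a slot $c$ of the same buyer that fires, and her slots after $c$ have total weight at most $4\eps^{10}z_c$. Summing over the awake slots gives $\E[\pi(J)]=O(\eps^{10}/\gamma)\,\E[\mathsf Z]=O(\eps^8)\,\OPT$.
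\end{proof}

\begin{lemma}\label{lem:bought}
Let $\mathcal U_x$ be the set of unspoiled slots that fire in stage $x$, and let $i(c)$ be the owner of $c$. The expected welfare of stage $x$ is at least
\[
\tfrac14\,\E[\pi(L_x)]-2\,\E\sum_{c\in\mathcal U_x}u_{i(c)}(X_c)-O(x^{-2})\,\OPT.
\]
\end{lemma}
\begin{proof}
The sets $X_c$ of slots that fire are disjoint, and each buyer has at most one slot in $\mathcal U_x$. Let $\mathcal N$ consist of the clean slots of $\mathcal U_x$ with $\Delta_c^1\ge0$. A slot outside $\mathcal N$ that fires is spoiled, or is not clean, or lies in $\mathcal U_x$ and has $\pi(X_c)\le8u_{i(c)}(X_c)$. By Lemmas \ref{lem:clean}(a), \ref{lem:taken} and \ref{lem:spoil},
\begin{equation}\label{eq:N}
\E\sum_{c\in\mathcal N}\pi(X_c)\ge\E[\pi(L_x)]-8\,\E\sum_{c\in\mathcal U_x}u_{i(c)}(X_c)-O(x^{-2})\,\OPT.
\end{equation}

Let $c\in\mathcal N$ belong to $i$. Her earlier slots are unspoiled and do not fire, so by Lemma \ref{lem:spoil} and \eqref{eq:robust} their offers have negative utility. The price of any offer is at least the $u_i$-value of its bundle. By Lemma \ref{lem:sos}(a) and (P2) for pass $0$, the offer of a later slot $c'$ gives her utility at most
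\[
w_i(S_{c'};s_i)\le x_0\pi(S_{c'})+V_i^0(s_i)\le2x\eps^{10}z_c+V_i^0(s_i).
\]
The offer of $c$ gives utility at least $\Delta_c^1-v_i(X_c\cap J)$, by subadditivity. Put
\[
e_c=v_i(X_c\cap J)+2x\eps^{10}z_c+V_i^0(s_i).
\]
If $\Delta_c^1>e_c$, she buys the offer of $c$. By \eqref{eq:robust}, its value is at least $\pi(X_c)/4-e_c$.

Lemma \ref{lem:sos}(a), (P2) for pass $0$, and \eqref{eq:clean} give
\[
v_i(X_c\cap J)\le(x+4\eps^{-4})\,\pi(X_c\cap J)+4\eps^5z_c+V_i^0(s_i).
\]
Hence $\E\sum_{c\in\mathcal N}e_c=O(\eps^4)\,\OPT$, by Lemmas \ref{lem:cover}(c) and \ref{lem:spoil}.

Finally, if $c\in\mathcal N$ has $\Delta_c^1\le e_c$, then either $0\le\Delta_c^1\le\eps^2z_c$ or $z_c\le e_c/\eps^2$. For each awake slot, the first event has probability at most $\eps^2/\gamma$ over $\zeta_c$. These slots therefore have expected total size $O(\eps/\gamma+\eps^2)\,\OPT$, and their weight is at most twice their size. The lemma now follows from \eqref{eq:N}.
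\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:thick}]
Lemma \ref{lem:ic} gives ex-post IC-IR. Over all stages, the sets $X_c$ with $c\in\mathcal U_x$ are disjoint and belong to distinct agents. Their $u$-values therefore sum to at most $\OTHER$. Sum Lemma \ref{lem:bought} over $x>x_0$ and apply Lemma \ref{lem:prices}. The expected welfare is at least
\[
\SAMPLE_q/4-2\,\OTHER-O(1/x_0)\,\OPT.
\]
Choose $x_0$ large enough in terms of $\delta$.
\end{proof}

\section{A Constant Approximation for Subadditive SOS Valuations}\label{sec:main}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Every combinatorial auction with single-dimensional signals $s_i\in\{0,\dots,k-1\}$ and publicly known, monotone, subadditive, SOS valuations has a universally ex-post IC-IR mechanism whose expected welfare is at least $\OPT/C$ at every signal profile.
\end{theorem}
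\begin{proof}
Take $q$ from Theorem \ref{thm:thick} with $\delta=2^{-16}$. Run each of the mechanisms of Lemma \ref{lem:other}, Theorem \ref{thm:thin} and Theorem \ref{thm:thick} with probability $\frac13$. Their expected welfares $\ALG_1,\ALG_2,\ALG_3$ satisfy
\begin{align*}
\OTHER&\le4\,\ALG_1,\\
\SELF&\le2^{12}q^{-2}(\ALG_2+\OTHER)+2^{12}\,\SAMPLE_q,\\
\SAMPLE_q&\le4\,\ALG_3+8\,\OTHER+2^{-14}\,\OPT.
\end{align*}
Substituting in \eqref{eq:decomp} gives $\OPT\le O(q^{-2})(\ALG_1+\ALG_2+\ALG_3)+\OPT/4$. Since $q$ is an absolute constant, the theorem follows.
\end{proof}

\begin{remark}[Real-valued signals]\label{rem:real}
The theorem holds, with the same $C$, for signals in $[0,\infty)$. Consider all deterministic mechanisms whose payments at each profile $\bs$ lie in $[0,v_i(M;\bs)]$. They form a compact space in the product topology, so its Radon probability measures are weak-$*$ compact. For a finite grid of signals, consider the measures that are supported on mechanisms that are ex-post IC-IR on the grid, and that meet the welfare bound on the grid. This set is closed, is nonempty by Theorem \ref{thm:main}, and shrinks as the grid grows. Some measure thus lies in all these sets. Each incentive constraint involves only two profiles, so this measure is the required mechanism.
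\end{remark}

\begin{remark}[Unit-demand agents]\label{rem:unit}
A maximum of SOS functions need not be SOS. However, suppose that agent $i$ has a public downward-closed family $\mathcal F_i$ such that, at every profile, each bundle is worth as much as its best subset in $\mathcal F_i$. Restricting her to $\mathcal F_i$ in all allocations, linear programs and passes changes none of the benchmarks. The proof otherwise only takes subsets of these bundles, so it needs SOS only on $\mathcal F_i$. The theorem therefore covers unit-demand agents with arbitrary monotone SOS item values. It likewise covers agents who add such values subject to any downward-closed constraint.
\end{remark}

\section{Open Problems}

\begin{itemize}
\item With single-dimensional signals, is a constant possible for valuations with complements? Both of our new mechanisms rely on an agent keeping much of her value when she loses part of a bundle.
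\item Is a constant possible for unit-demand agents with multi-dimensional signals?
\item How small can $C$ be? Can a constant be attained in polynomial time, for example for unit-demand agents?
\item Does the theorem extend to the approximately SOS valuations of \citet{EFFGK}? Our proof of Lemma \ref{lem:ic} uses the exact SOS inequality.
\end{itemize}

\end{document}
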